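# Lossless Orthogonal Steering via a Second-Moment Criterion on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stiefel activation steering diversifies $N$ concurrent runs of a language model by forcing their steering vectors to be orthogonal. The cost of this constraint in quality is hard to assess, because the directions that keep a run fluent and correct can form an arbitrary set. We show that in high dimension the cost is governed by second moments. Suppose that run $i$, acting alone, would draw its direction from a law $\mu_i$ on the unit sphere of $\mathbb R^d$. These laws can be the marginals of a random orthonormal frame only if their second-moment matrices sum to at most $I$. We prove a converse. If the sum is at most $(1-\varepsilon)I$, each density is at most $e^{c\varepsilon^2d}$, and $N\le c\varepsilon^{3/2}\sqrt d/\log d$, then the laws have a coupling that is exactly orthonormal with probability at least $1-e^{-c\varepsilon^2d}$. The permitted density does not depend on $N$, and its exponent is optimal up to the constant. The theorem strengthens the Frankl–Rödl theorem on orthogonal vectors and, up to constants, contains the Marcus–Spielman–Srivastava theorem. It also yields a duality bound for arbitrary separable objectives on the Stiefel manifold and a structure theorem for spherical sets without $N$ orthogonal vectors.

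## 1 Introduction

Best-of-$N$ generation works when the candidates differ from one another and each of them is good. STARS (Zhu et al., 2026) addresses the first requirement by adding mutually orthogonal steering vectors to the hidden activations of $N$ concurrent runs. Its experiments suggest that the second requirement can survive this intervention. Its theory concerns the optimization of a volume and does not address quality.

We ask when orthogonality can be imposed without changing any individual run. Let $\mu_i$ describe how run $i$ would be steered if it were alone. For example, $\mu_i$ may be uniform on the directions that lead to a correct answer. If the $\mu_i$ are the marginals of a random orthonormal frame, then orthogonality is free under every quality measure at once. Since a deep network lies between the steering vector and the output, we cannot assume that $\mu_i$ is smooth or has convex support. Good directions may also be exponentially rare.

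Existing results on orthogonal vectors in arbitrary sets use only the sizes of the sets. Such results must deteriorate with $N$. Indeed, for fixed $N$, the set $\{v:\langle v,e_1\rangle^2>1/N\}$ has measure $(1-1/N)^{d/2+o(d)}$ and contains no $N$ orthonormal vectors. In this example all runs compete for one direction and violate Bessel's inequality. We show that this is essentially the only obstruction, even for much smaller sets.

The proof faces two difficulties. Each run may have many possible preferred directions, and choosing among them without overloading any direction is the Kadison–Singer problem. Moreover, orthogonality is an event of measure zero, so a nearly orthogonal frame cannot simply be perturbed into an exact one within an arbitrary set.

**Contributions.**

- In Section 3, we state the second-moment criterion and show that its density threshold has the optimal order. We deduce a duality bound and a structure theorem.
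- In Section 4, we construct a coupled stochastic process that makes the means of the runs nearly orthogonal while preserving every marginal.
- In Section 5, we prove a pointwise lower bound on the density of the inner product of two independent high-entropy vectors. We use it to pass from approximate to exact orthogonality.

**Notations.** We write $\sigma$ for the uniform probability measure on $S^{d-1}$, and $\gamma_{b,s}$ for the Gaussian law $\mathcal N(b,sI)$. We abbreviate $\gamma_b=\gamma_{b,1}$ and $\gamma=\gamma_0$. For a measure $\mu$, we set $M(\mu)\triangleq\int xx^\top d\mu(x)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The letter $C$ denotes an absolute constant that may change from line to line, while constants with subscripts are fixed. All sets and functions are Borel, and $d,N\ge2$.

## 2 Related Works

**Diverse Generation.** Ly et al. (2026) and Zhu et al. (2026) steer concurrent runs by maximizing a volume over a product of spheres and over the Stiefel manifold, respectively. Arithmetic sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) correlate the token-level randomness of the runs and preserve their marginals. We ask the same of a geometric constraint in activation space. Related questions about couplings with prescribed marginals appear in Carlier and Nazaret (2008) and Wang and Wang (2016).

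**Orthogonal Vectors in Large Sets.** Frankl and Rödl (1987) proved that a set without $N$ orthogonal vectors has measure at most $e^{-c_Nd}$. Zakharov (2023) obtained the bound $\exp(-c\min\{\sqrt d,d/N\})$, and Guruswami and Li (2025) counted configurations in dense sets. For $N=2$, Ibiapina et al. (2026) proved a sharp two-set inequality that settles the double-cap conjecture. These results give thresholds in terms of measure. Our theorem describes the sets far below those thresholds, and it also prescribes the marginals.

**Discrepancy and Localization.** We use the theorem of Marcus, Spielman and Srivastava (2015). Our unbiased version combines paired selectors, as in Bownik and Londner (2019), with the halving scheme of Lovász, Spencer and Vesztergombi (1986). The process in Section 4 couples several copies of the Föllmer process, a form of stochastic localization (Eldan, 2013; Lehec, 2013). Our regularization lemma is a Gaussian relative of the density-restoring partitions of Göös, Pitassi and Watson (2017). Rao and Yehudayoff (2022) proved Fourier decay for inner products on the discrete cube, and Lemma 3 is a continuous analogue.

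## 3 Lossless Stiefel Steering Framework

### 3.1 The Second-Moment Criterion

Let $V=[v_1,\dots,v_N]\in\mathbb R^{d\times N}$ collect the unit steering directions. If $V^\top V=I$, then $\sum_iv_iv_i^\top\preceq I$. Hence the marginals of any random orthonormal frame satisfy $\sum_iM(\mu_i)\preceq I$. Our main result shows that this condition is nearly sufficient.

**Theorem 1 (Lossless orthogonalization).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and $N\le c\varepsilon^{3/2}\sqrt d/\log d$. Let $\mu_1,\dots,\mu_N$ be probability measures on $S^{d-1}$ such that*
$$\mu_i\le e^{c\varepsilon^2d}\sigma\quad\text{for all }i,\qquad\sum_{i=1}^NM(\mu_i)\preceq(1-\varepsilon)I.$$
*Then there is a random matrix $V=[v_1,\dots,v_N]$ with $v_i\sim\mu_i$ for every $i$ and*
$$\mathbb P(V^\top V=I)\ge1-e^{-c\varepsilon^2d}.$$

The failure probability cannot be removed. Take $\mu_1=\sigma$, and let $\mu_2$ be uniform on $\{|\langle v,e_1\rangle|>d^{-1/2}\}$. Orthogonality is then impossible whenever $|v_1-e_1|<d^{-1/2}$. The density threshold also has the correct order.

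**Proposition 1 (Sharpness).** *For arbitrarily small $\varepsilon>0$ there is an $N$ such that the following holds for all large $d$. Some laws $\mu_i\le e^{32\varepsilon^2d}\sigma$ satisfy $\sum_iM(\mu_i)\preceq(1-\varepsilon)I$, while every coupling of them has $\mathbb P(V^\top V=I)=0$.*

### 3.2 Consequences for Steering

Suppose that each run has a steering policy, which maps its own history to a law $\mu_i$. At every token where the hypotheses of Theorem 1 hold, draw the directions from the coupling. Given the joint history, $v_i$ still has law $\mu_i$. Each run therefore has exactly the output distribution it would have alone, whatever the network is. At each such token, the Stiefel constraint fails with probability at most $e^{-c\varepsilon^2d}$.

Next, let $q_i:S^{d-1}\to[0,1]$ be an arbitrary quality function for run $i$. Write
$$\mathrm{top}_p(g)\triangleq\sup\Big\{\int g\,d\mu:\ \mu\text{ is a probability measure with }\mu\le\sigma/p\Big\}$$
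for the average of $g$ over its best $p$-fraction of directions.

**Corollary 1 (Duality).** *Let $N$ and $\varepsilon$ be as in Theorem 1, let $p=e^{-c\varepsilon^2d}$, and let $q^\star\triangleq\sup_{V^\top V=I}\sum_iq_i(v_i)$. Then*
$$\inf_{\Lambda\succeq0}\Big\{(1-\varepsilon)\operatorname{Tr}\Lambda+\sum_i\mathrm{top}_p(q_i-v^\top\Lambda v)\Big\}-Np\ \le\ q^\star\ \le\ \inf_{\Lambda\succeq0}\Big\{\operatorname{Tr}\Lambda+\sum_i\sup_v(q_i-v^\top\Lambda v)\Big\}.$$

Thus the runs interact only through a price matrix $\Lambda$, up to the slack $\varepsilon$ and exponentially rare directions. The corresponding statement for sets is a theorem of the alternative.

**Corollary 2 (Quadratic certificates).** *Let $N$ and $\varepsilon$ be as in Theorem 1, and let $A_1,\dots,A_N\subseteq S^{d-1}$. Suppose that no orthonormal frame has $v_i\in A_i$ for all $i$. Then there are $\Lambda\succeq0$ with $\operatorname{Tr}\Lambda=1$ and thresholds $t_i\ge 0$ with $\sum_it_i\ge1-\varepsilon$ such that*
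$$\sigma\big(A_i\setminus\{v:v^\top\Lambda v\ge t_i\}\big)\le e^{-c\varepsilon^2d}\quad\text{for all }i.$$
*If all $A_i$ are equal, we can take $t_i=(1-\varepsilon)/N$.*

Conversely, the sets $\{v^\top\Lambda v\ge t_i\}$ admit no such frame when $\sum_it_i>1$.

## 4 Coupled Localization with Exact Marginals

Orthogonality is invariant under scaling, so we work in $\mathbb R^d$ with Gaussian reference measures. A *state of variance $s$* is a triple $(\nu,b,\ell)$, where $\nu$ is a probability measure with $\nu\le e^\ell\gamma_{b,s}$. We call $b$ its *center* and $\ell\ge0$ its *level*. We write $m$ for the mean of $\nu$ and set $\Gamma\triangleq\mathrm{Cov}(\nu)/s$. Since Gaussians maximize entropy for a given covariance,
$$2\ell\ge2\,\mathrm{KL}(\nu\,\|\,\gamma_{b,s})\ge|m-b|^2/s+\operatorname{Tr}[\Gamma-I-\log\Gamma].\tag{1}$$

A state is *regular* if $\nu(\langle x-b,u\rangle\ge t\sqrt s)\le8e^{-t^2/6}$ for all unit vectors $u$ and all $t\ge0$. Integrating the tails gives an absolute constant $C_0\ge1$ such that every regular state satisfies
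$$|m-b|\le C_0\sqrt s,\qquad\|\Gamma\|_2\le C_0,\qquad\int e^{\langle w,x-b\rangle}d\nu\le e^{C_0(1+s|w|^2)}\quad\text{for all }w.\tag{2}$$

The next lemma makes a state regular. It can be applied any number of times, because it does not increase the expectation of $e^{\ell/4}$.

**Lemma 1 (Regularization).** *Every state $(\nu,b,\ell)$ is a countable mixture $\nu=\sum_kw_k\nu_k$ of regular states $(\nu_k,b_k,\ell_k)$ of the same variance, with $\sum_k\sqrt{w_k}\,e^{\ell_k/4}\le e^{\ell/4}$.*

We must then choose one piece for each run so that the means overload no direction.

**Lemma 2 (Unbiased selection).** *Let $a_1,\dots,a_N$ be random vectors with $|a_i|^2\le\tau$ and $\sum_i\mathbb Ea_ia_i^\top\preceq\beta I$. They have a coupling under which $\|\sum_ia_ia_i^\top\|_2\le(\sqrt\beta+5\sqrt\tau)^2$ almost surely.*

The selected means may still have large inner products. Algorithm 1 cancels them by correlating the noise of the runs. In it, $W_1,\dots,W_N$ are independent Brownian motions in $\mathbb R^d$.

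---

**Algorithm 1** Coupled localization

**Require:** regular states $(\nu_i,b_i,\ell_i)$ of variance 1 with means $a_i$, slack $\varepsilon$, level parameter $L$

1. Set $T=1-\varepsilon/8$, $J=\lceil10\log_2d\rceil$ and $t_k=kT2^{-J}$.
2. **For** $k=0,\dots,2^J-1$:
   - Set $f_i=e^{-\ell_i}\,d\nu_i/d\gamma_{b_i,1-t_k}$, which takes values in $[0,1]$.
   - For $t\in[t_k,t_{k+1}]$ and $s=1-t$, maintain $e^{-\ell_i}=\int f_i\,d\gamma_{b_i,s}$ and $\nu_i=e^{\ell_i}f_i\gamma_{b_i,s}$. Move the centers by
$$db_i=\frac{m_i-b_i}{s}\,dt+\sum_j(R^{1/2})_{ij}\,dW_j,\qquad R_{ii}=1,\quad R_{ij}=-\frac{\langle a_i,a_j\rangle}{T\operatorname{Tr}[\Gamma_i\Gamma_j]}\ \ (i\ne j).$$
   - At time $t_{k+1}$, replace each state independently by a random piece from Lemma 1, drawn according to its weight.
3. **Abort** and freeze all states as soon as some $\ell_i\ge3L$ or some $\|\Gamma_i\|_2\ge2C_0$.
4. **Return** the final states $(\nu_i',b_i',\ell_i')$.

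---

We measure the remaining error of centers $b=(b_1,\dots,b_N)$ by
$$\Xi(b)\triangleq\sum_{i\ne j}\Big[\frac{\langle b_i,b_j\rangle^2}{d}+\Big(1+\frac{|b_j|^2}{d}\Big)\log d\Big].$$

**Proposition 2 (Nearly orthogonal centers).** *Let $L=c_0\varepsilon^2d$, where $c_0$ is a sufficiently small absolute constant. Suppose that $N\le d$, that $\varepsilon\ge1/d$, that the input levels are at most $2L$, and that $\sum_ia_ia_i^\top\preceq(1-\varepsilon/2)dI$. Then Algorithm 1 is well defined, and $\mathbb E\nu_i'$ equals the $i$-th input measure. The algorithm aborts with probability at most $Ne^{-L/4}+C/d$. Otherwise its output is regular of variance $\varepsilon/8$, and*
$$\mathbb E\big[\Xi\big(b'/\sqrt{\varepsilon/8}\big);\ \text{no abort}\big]\le CN^2\varepsilon^{-2}\log^2d.$$

## 5 Exact Orthogonality by Greedy Slicing

We now pick the vectors one at a time. After each choice, we restrict the remaining laws to the orthogonal hyperplane. This requires upper and lower bounds on the masses of the slices. For independent random vectors $x,y\in\mathbb R^n$ and a function $f$ on $\mathbb R^n$, define
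$$Y\triangleq\frac{\langle x,y\rangle}{\sqrt n},\qquad\mathcal Rf(y)\triangleq\frac{\sqrt n}{|y|}\int_{y^\perp}f.$$

**Lemma 3 (Smoothness of the inner product).** *Let $n\ge6$ and $D\ge1$. Suppose that $x$ and $y$ have Lebesgue densities $f,g\le D^n$ with bounded supports. Then $Y$ has a continuously differentiable density $p_Y$, and both $p_Y$ and $|p_Y'|$ are bounded by a constant depending only on $D$. Moreover,*
$$p_Y(0)=\int\mathcal Rf(y)\,g(y)\,dy.\tag{3}$$

The lower bound must hold even when zero is many standard deviations away from the typical value of $Y$.

**Proposition 3 (No gap at zero).** *There are absolute constants $\delta_0,\omega\in(0,1)$ and $C_1$ with the following property. Let $x$ and $y$ have laws $\mu\le e^{\delta_0n}\gamma_b$ and $\nu\le e^{\delta_0n}\gamma_{b'}$. Assume that*

*(i) $|x-b|\le2\sqrt n$ and $|y-b'|\le2\sqrt n$;*

*(ii) each of $\langle x,b'\rangle$ and $\langle b,y\rangle$ takes its values in an interval of length $\omega\sqrt n$.*

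*If $\mathbb P(|Y|\le r)\ge1/2$ for an integer $1\le r\le\delta_0\sqrt n$, then $p_Y(0)\ge e^{-C_1r^2}$.*

The quadratic exponent allows us to charge the losses of all slices to $\Xi$.

**Proposition 4 (Exact frames).** *There is an absolute constant $\delta_2>0$ with the following property. Let $(\nu_i,b_i,\ell_i)$ be regular states of variance 1 with $\ell_i\le\delta_2d$ and $\Xi(b)\le\delta_2d$. If $\nu_i(A_i)\ge1/d$ for all $i$, then there are pairwise orthogonal vectors $x_i\in A_i$.*

Propositions 2 and 4 together couple most of the mass. We also control the second moment of the remainder, so that it can be recycled.

**Proposition 5 (One round).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $N\le c_1\varepsilon^{3/2}\sqrt d/\log d$ and $\eta=\varepsilon/8$. Let $\lambda_i\le e^{c_0\varepsilon^2d}\gamma$ be probability measures with $\sum_iM(\lambda_i)\preceq(1-\varepsilon)dI$. Then*
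$$\lambda_i=(1-\eta)\pi_i+\rho_i,$$
*where the $\pi_i$ are the marginals of a law on pairwise orthogonal tuples, and the $\rho_i$ are nonnegative measures with $\sum_iM(\rho_i)\preceq3\eta dI$.*

Theorem 1 follows by repeating this round a number of times proportional to $\varepsilon^2d$.

## 6 Conclusion

We showed that one matrix inequality essentially decides whether high-entropy steering policies can be made orthogonal without changing any run. The criterion requires no regularity of the network, and it tolerates exponentially rare good directions at a rate independent of $N$.

The theorem asserts the existence of a coupling. It does not supply a low-latency sampler, and we have not optimized its constants for practical dimensions. It determines the cost of orthogonal steering, but makes no claim about the semantic diversity that such steering produces. Finally, our slicing argument loses a constant factor for each pair of runs, which restricts $N$ to roughly $\sqrt d$. Whether the criterion holds up to $N=(1-\varepsilon)d$ remains open.

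## References

- W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
- M. Bownik and I. Londner. On syndetic Riesz sequences. *Israel J. Math.*, 2019.
- G. Carlier and B. Nazaret. Optimal transportation for the determinant. *ESAIM: COCV*, 2008.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- P. Frankl and V. Rödl. Forbidden intersections. *Trans. AMS*, 1987.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- V. Guruswami and S. Li. Density Frankl–Rödl on the sphere. arXiv:2505.09839, 2025.
- A. Ibiapina, C. Gomes, A. Pio, S. Belo and E. Ferreira. An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture. arXiv:2610.27523, 2026.
- H. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
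- M. Y. Li, A. Zhan, K. Gandhi, N. D. Goodman and E. B. Fox. QuasiMoTTo: Quasi-Monte Carlo test-time scaling. arXiv:2607.01179, 2026.
- L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- Ly Tran Ho Khanh, D. Zhu, M.-C. Yue and V. A. Nguyen. Test-time diverse reasoning by Riemannian activation steering. *AAAI*, 2026. arXiv:2511.08305.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- A. Rao and A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. *SIAM J. Discrete Math.*, 2022.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- L. Vilnis, Y. Zemlyanskiy, P. Murray, A. Passos and S. Sanghai. Arithmetic sampling: Parallel diverse decoding for large language models. *ICML*, 2023.
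- B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.*, 2016.
- D. Zakharov. Spherical sets avoiding orthonormal bases. arXiv:2310.06821, 2023.
- D. Zhu, Ly Tran Ho Khanh, A. Y.-M. Cheung, M.-C. Yue and V. A. Nguyen. Exploring diverse generation paths via inference-time Stiefel activation steering. *ICLR*, 2026. arXiv:2601.22010.

## A Proofs of Main Results

Besides textbook facts, we use four published theorems.

- **Marcus, Spielman and Srivastava (2015).** Let $z_k$ be independent, finitely supported random vectors with $|z_k|^2\le\tau$ and $\sum_k\mathbb Ez_kz_k^\top\preceq\beta I$. Then some outcome satisfies $\|\sum_kz_kz_k^\top\|_2\le(\sqrt\beta+\sqrt\tau)^2$. This is their Theorem 1.4, after scaling and adding short deterministic vectors.
- **Beckner (1975).** Let $q\ge2$, $1/p+1/q=1$ and $\hat f(\xi)=\int_{\mathbb R^n}f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. Then $\|\hat f\|_{L^q}\le(p^{1/p}q^{-1/q})^{n/2}\|f\|_{L^p}$.
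- **Talagrand (1996).** The quadratic Wasserstein distance satisfies $\mathsf W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\,\|\,\gamma)$.
- **Kellerer (1984).** Let $\mathcal O$ be a closed subset of a product of Polish spaces. The maximum of $\mathbb P((x_1,\dots,x_N)\in\mathcal O)$ over couplings of $\nu_1,\dots,\nu_N$ is attained. It equals the infimum of $\sum_i\int\varphi_i\,d\nu_i$ over integrable functions with $\sum_i\varphi_i(x_i)\ge\mathbf 1_{\mathcal O}$. By shifting constants, we may require $\varphi_i\ge0$.

### A.1 Proofs for Section 4

**Proof of Lemma 1.** By scaling, we assume $s=1$. To a measure $\lambda\le B\gamma_b$ of mass $w$, assign the potential $(wB)^{1/4}$. After normalization, $\lambda$ has level $\ell=\log(B/w)$, so its potential equals $\sqrt w\,e^{\ell/4}$.

Suppose that a half-space $H=\{\langle x-b,u\rangle\ge t\}$ violates regularity, so that $\lambda(H)=pw$ with $p>8e^{-t^2/6}$. On $H$ we have $\gamma_b\le e^{-t^2/2}\gamma_{b+tu}$. We detach $\lambda|_H$ as a *child*, with center $b+tu$ and bound $Be^{-t^2/2}\le8^{-3}B$. The remainder keeps $b$ and $B$. The total potential is multiplied by
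$$(1-p)^{1/4}+p^{1/4}e^{-t^2/8}\le1-p/4+8^{-3/4}p\le1.$$

Fix a countable dense set of pairs $(u,t)$, and list it so that every pair occurs infinitely often. Go through the list and detach a child whenever the current pair is violated. A pair violated by the limiting remainder would have been violated at all late stages, and its half-space would have been removed. Hence the limiting remainder is either zero or, by continuity, regular.

Apply this procedure recursively to all children. Since $w\le B$, we have $w\le(wB)^{1/4}B^{1/2}$. The children of generation $g$ therefore have total mass at most $e^{\ell/4}(8^{-3g}e^\ell)^{1/2}$, which tends to zero. Thus the regular remainders exhaust $\nu$, and their potentials sum to at most $e^{\ell/4}$. The construction follows a fixed list, so it depends measurably on the state. ∎

**Proof of Lemma 2.** Suppose first that each $a_i$ is uniform on a list of $2^k$ vectors. Split every list into pairs. For each pair $(a,a')$, let $z\in\mathbb R^{2d}$ be uniform on the four vectors
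$$2^{-(k-1)/2}(a,\pm a'),\qquad2^{-(k-1)/2}(a',\pm a).$$
Then $|z|^2\le2^{2-k}\tau$. The sum of $\mathbb Ezz^\top$ over all pairs is block diagonal, with both blocks equal to $\sum_i\mathbb Ea_ia_i^\top$.

Apply the Marcus–Spielman–Srivastava theorem, and read off the two diagonal blocks of the resulting matrix. This divides every list into a first and a second half. The first halves satisfy the hypothesis of the lemma with $\sqrt\beta$ replaced by $\sqrt\beta+2^{1-k/2}\sqrt\tau$, and so do the second halves.

Toss one fair coin to keep either all first halves or all second halves, and repeat. Every entry survives with probability $2^{-k}$, so the marginals are preserved. The bound follows from $\sum_{k\ge1}2^{1-k/2}<5$. For general laws, approximate them by such lists and take a weak limit of the couplings. ∎

**Proof of Proposition 2.**

*Step 1: the process is well defined.* Before an abort, we have $\ell_i\le3L$ and $\|\Gamma_i\|_2\le2C_0$. Hence (1) gives $\|\Gamma_i-I\|_F^2\le CL$. For small $c_0$, this implies $\|\Gamma_i-I\|_F\le\varepsilon\sqrt d/24$. Set $K_{ij}=\operatorname{Tr}[\Gamma_i\Gamma_j]/d$, so that
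$$K_{ij}-1=\langle I,\Gamma_j-I\rangle/d+\langle\Gamma_i-I,\Gamma_j\rangle/d.$$

Entrywise multiplication by a matrix $(\langle u_i,u_j'\rangle)$ multiplies the spectral norm by at most $\max_i|u_i|\max_j|u_j'|$. For $(K_{ij}-1)$, this factor is therefore at most $\varepsilon/8$. By the geometric series, the factor for $(1/K_{ij})$ is at most $(1-\varepsilon/8)^{-1}$.

Both the Gram matrix $(\langle a_i,a_j\rangle/d)$ and its diagonal lie between $0$ and $(1-\varepsilon/2)I$. Its off-diagonal part thus has norm at most $1-\varepsilon/2$, and
$$\|R-I\|_2\le\frac{1-\varepsilon/2}{(1-\varepsilon/8)^2}<1.$$
So $R$ is positive definite. The equation for the centers has smooth coefficients, and by (1) its drift is bounded up to the abort.

*Step 2: the marginals are preserved.* Put $dB_i=\sum_j(R^{1/2})_{ij}dW_j$. Since $R_{ii}=1$, each $B_i$ is a standard Brownian motion in the joint filtration. Between grid times, Itô's formula gives the usual localization identities, in which we omit the index $i$:
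$$d\nu(x)=\nu(x)\frac{\langle x-m,dB\rangle}{s},\qquad dm=\Gamma\,dB,\qquad d(e^\ell)=-e^\ell\frac{\langle m-b,dB\rangle}{s},$$
$$d\Gamma=\frac{\Gamma-\Gamma^2}{s}dt+\frac1{s^2}\int(x-m)(x-m)^\top\langle x-m,dB\rangle\,\nu(dx).$$
The replacements at grid times preserve $\nu_i$ in conditional expectation. Hence each $\nu_i$ is a measure-valued martingale.

*Step 3: aborts are rare.* By Step 2 and Lemma 1, $e^{\ell_i/4}$ is a supermartingale. Thus $\ell_i$ reaches $3L$ with probability at most $e^{-L/4}$.

Before an abort, $\nu\le e^{3L}\gamma_{b,s}$ gives $\int|x-m|^3d\nu\le C(sd)^{3/2}$. Since $s\ge1/(8d)$, the drift and diffusion coefficients of $\Gamma$ have Frobenius norm at most $Cd^2$. Each grid interval starts with $\|\Gamma\|_2\le C_0$. By the Burkholder–Davis–Gundy inequality with fourth moments, the norm reaches $2C_0$ in a given interval with probability at most $Cd^84^{-J}$. The sum over all runs and intervals is at most $C/d$.

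*Step 4: the means become nearly orthogonal.* For $i\ne j$, the drift of $\langle m_i,m_j\rangle$ is $R_{ij}\operatorname{Tr}[\Gamma_i\Gamma_j]=-\langle a_i,a_j\rangle/T$. If there is no abort, it cancels the initial value. In that case,
$$\langle m_i(T),m_j(T)\rangle=X_{ij}+X_{ji}+\sum_k\langle\Delta m_i(t_k),\Delta m_j(t_k)\rangle,\qquad X_{ij}\triangleq\int_0^T\langle m_j(t-),dm_i(t)\rangle,$$
where $\Delta$ denotes a jump. We bound these terms for the stopped process using two facts.

- The squared increments of $m_j$ over any partition have total expectation at most $Cd$. Also $\mathbb E|m_j(T)|^2\le Cd$.
- Any future increment of $m_i$ has conditional covariance at most $2C_0I$. Before an abort this follows from the law of total variance, and afterwards the increment is zero.

Jumps of different runs are conditionally independent and centered. By the two facts, the sum over jumps has second moment at most $Cd$.

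For $X_{ij}$ we use the dyadic decomposition of Rademacher and Menshov. For $0\le h\le J$, let $m_j^h(t)$ be the value of $m_j$ at the last multiple of $T2^{-h}$ strictly before $t$. Then
$$m_j(t-)=a_j+\sum_{h=1}^J\big(m_j^h(t)-m_j^{h-1}(t)\big)+\big(m_j(t-)-m_j^J(t)\big).$$
On each dyadic interval of length $T2^{-h}$, the $h$-th summand is known at the start. It is either zero or the increment of $m_j$ over the preceding interval. By the two facts and the orthogonality of martingale increments, its integral against $dm_i$ has second moment at most $Cd$. The same holds for $a_j$.

For the last summand, we use $\|\Gamma_i\|_2\le2C_0$ inside each grid interval and the second fact at the single jump. This again gives $Cd$. The triangle inequality now yields $\mathbb EX_{ij}^2\le CdJ^2$.

Finally, $|b_i'-m_i(T)|\le C_0$ by (2). Therefore $\mathbb E[\langle b_i',b_j'\rangle^2;\text{no abort}]\le Cd\log^2d$ and $\mathbb E[|b_j'|^2;\text{no abort}]\le Cd$. Rescaling proves the bound on $\Xi$. ∎

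### A.2 Proofs for Section 5

**Proof of Lemma 3.** Let $q\ge2$ and $1/p+1/q=1$. We have $\|f\|_{L^p},\|g\|_{L^p}\le D^{n/q}$ and $p^{1/p}\le e^{1/q}$. The inequalities of Hölder and Beckner give
$$|\mathbb Ee^{i\xi Y}|\le\Big(\frac{2\pi\sqrt n}{|\xi|}\Big)^{n/q}\|\hat f\|_{L^q}\|g\|_{L^p}\le\Big(\frac{An}{q\xi^2}\Big)^{n/(2q)},\qquad A\triangleq e(2\pi D^2)^2.$$
Put $\xi_0^2=eAn/2$. For $0<|\xi|\le\xi_0$, the choice $q=eAn/\xi^2$ gives the bound $e^{-\xi^2/(2eA)}$. For $|\xi|>\xi_0$, the choice $q=2$ gives $e^{-n/4}(\xi_0/|\xi|)^{n/2}$. Hence $\int(1+|\xi|)|\mathbb Ee^{i\xi Y}|\,d\xi$ is bounded in terms of $D$, and Fourier inversion proves the first claim.

By Fubini's theorem, one density of $Y$ is
$$F_{f,g}(t)=\int g(y)\frac{\sqrt n}{|y|}\Big(\int_{\{x:\langle x,y\rangle=t\sqrt n\}}f\Big)dy.$$
To prove (3), it suffices to show that this function is continuous. For continuous, compactly supported $f$ and $g$, continuity follows from dominated convergence. In that case $F_{f,g}=F_{g,f}$ everywhere. The measure defining $F_{f,g}(t)$ is therefore symmetric in $x$ and $y$ for each $t$.

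For functions supported in a fixed ball, $\sup_t|F_{f,g}(t)|$ is at most a constant times $\sup|f|\int|g(y)||y|^{-1}dy$. By symmetry, the same holds with $f$ and $g$ exchanged. Approximating $f$ and $g$ almost everywhere by uniformly bounded continuous functions shows that $F_{f,g}$ is a uniform limit of continuous functions. ∎

**Proof of Proposition 3.** Put $\xi=x-b$ and $\xi'=y-b'$. Then
$$Y=\langle\xi,\xi'\rangle/\sqrt n+\alpha(x)+\beta(y),$$
where $\alpha$ and $\beta$ each vary by at most $\omega$. All laws below are absolutely continuous with respect to $\mu$ or $\nu$, so they inherit (i) and (ii). We may assume that $n$ is large, since $\delta_0\sqrt n\ge1$.

*Step 1: regular pairs are nearly Gaussian.* Suppose that $\mu\le e^{\delta_1n}\gamma_b$ and $\nu\le e^{\delta_1n}\gamma_{b'}$, and that both laws are regular about some centers. Let $m=\mathbb E\xi$ and $m'=\mathbb E\xi'$. By Talagrand's inequality, we can couple $\xi$ with a standard Gaussian vector $g$ so that
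$$|m|^2+\mathbb E|\xi-m-g|^2\le2\delta_1n.$$
Couple $\xi'$ with $g'$ in the same way, independently. Then
$$\langle\xi,\xi'\rangle-\langle m,m'\rangle-\langle g,g'\rangle=\langle m,\xi'-m'\rangle+\langle\xi-m,m'\rangle+\langle\xi-m-g,\xi'-m'\rangle+\langle g,\xi'-m'-g'\rangle.$$
By independence and (2), each term on the right has second moment at most $C\delta_1n$. Therefore the law of $Y-\mathbb EY$ is within $C(\sqrt{\delta_1}+\omega+n^{-1/2})$ of $\mathcal N(0,1)$ in $\mathsf W_2$.

By Lemma 3, the density of $Y$ has a bounded Lipschitz constant. Moreover, $Y-\mathbb EY$ differs by at most $2\omega$ from $(\langle\xi-m,\xi'\rangle+\langle m,\xi'-m'\rangle)/\sqrt n$. Hence (i) and (2) give $\mathbb Ee^{14|Y-\mathbb EY|}\le C$.

As $\delta_1,\omega\to0$ and $n\to\infty$, the density of $Y-\mathbb EY$ therefore converges uniformly to the standard Gaussian density $\phi$. Its tilts by $e^{\pm7Y}$ converge weakly to $\mathcal N(\pm7,1)$. We fix $\delta_1$ and $\omega$ so small that, for large $n$,

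- (a) $\mathbb P(|Y-\mathbb EY|>3)\le0.01$;
- (b) $p_Y(0)\ge\phi(10)/2$ whenever $|\mathbb EY|\le10$;
- (c) after tilting by $e^{\pm7Y}$, the variable $Y$ lies within $3$ of $\mathbb EY\pm7$ with probability at least $0.99$.

*Step 2: the induction.* Say that a law $\tilde\mu$ for $x$ has *cost* at most $2\ell_0+\ell$ if $\tilde\mu\le e^{\ell_0}\gamma_b$ and $\tilde\mu\le e^\ell\gamma_{\tilde b}$ for some $\tilde b$. Define the cost of a law for $y$ in the same way, using $b'$. We prove the following claim by induction on $r$:

> If both costs are at most $\delta_1n-C_2r\sqrt n$ and $\mathbb P(|Y|\le r)\ge1/2$, then $p_Y(0)\ge e^{-C_1r^2}$.

The original laws have cost at most $3\delta_0n$. The claim thus proves the proposition for $\delta_0\le\delta_1/(3+C_2)$.

Apply Lemma 1 to both laws. A piece of weight $w_k$ has cost at most $2\ell_0+2\log(1/w_k)+\ell_k$. By Markov's inequality, the cost of a random piece exceeds the old cost by more than 20 with probability at most $e^{-5}<0.01$.

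Call a pair of pieces *good* if both costs grow by at most 20 and $|\mathbb EY|\le r+3$ under that pair. By (a), the good pairs have total weight at least $0.4$. By (3), $p_Y(0)$ is additive over mixtures. It therefore suffices to bound $p_Y(0)$ for each good pair.

If $|\mathbb EY|\le10$, we use (b). This covers all good pairs when $r\le7$. Otherwise, assume that $10<\mathbb EY\le r+3$. The negative case is identical with the signs of the tilt reversed.

*Step 3: a tilt is a mixture of products.* Write $(\mu,\nu)$ for the good pair. Let $\theta^2=7/\sqrt n$ and $k(z,\xi)=\exp(\theta\langle z,\xi\rangle-\theta^2|\xi|^2/2)$. Then $\int k(z,\xi)k(-z,\xi')\,\gamma(dz)=e^{-\theta^2\langle\xi,\xi'\rangle}$. Consider the probability measure
$$Q(dz,dx,dy)\propto\gamma(dz)\cdot k(z,\xi)e^{-7\alpha(x)}\mu(dx)\cdot k(-z,\xi')e^{-7\beta(y)}\nu(dy).$$
Its $(x,y)$-marginal is $\mu\otimes\nu$ tilted by $e^{-7Y}$. Given $z$, it is a product $\mu_z\otimes\nu_z$. Given $(x,y)$, we have $z\sim\mathcal N(\theta(\xi-\xi'),I)$.

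Jensen's inequality, applied to the normalizing constant of $\mu_z$, gives
$$\log\frac{d\mu_z}{d\mu}(x)\le\theta\langle z,\xi-m\rangle+2\theta^2n+7\omega.$$
By (i), the right side has $Q$-expected absolute value at most $C\sqrt n$. The same holds for $\nu_z$. By (c) and Markov's inequality, the following event has $Q$-probability at least $0.98$: we have $|Y|\le r-1$, and both log-densities are at most $C\sqrt n$.

With $Q$-probability at least $1/2$ over $z$, this event has conditional probability at least $0.96$. For such $z$, condition $\mu_z$ and $\nu_z$ on their log-densities being at most $C\sqrt n$. The product retains mass at least $0.96$, and after conditioning it satisfies $\mathbb P(|Y|\le r-1)\ge1/2$.

The costs have grown by at most $C_2\sqrt n$ in total, for a suitable absolute constant $C_2$. The induction hypothesis therefore applies, and the tilted density of $Y$ at zero is at least $0.48\,e^{-C_1(r-1)^2}$. This tilted density equals $p_Y(0)/\mathbb Ee^{-7Y}$, and $\mathbb Ee^{-7Y}\ge e^{-7(r+3)}$. Summing over the good pairs gives
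$$p_Y(0)\ge0.4\min\big\{\phi(10)/2,\ 0.48\,e^{-7(r+3)-C_1(r-1)^2}\big\}.$$
For large $C_1$, this is at least $e^{-C_1r^2}$. ∎

**Proof of Proposition 4.** Write $\Xi=\Xi(b)=\sum_i\Xi_i$, where $\Xi_i$ collects the terms with first index $i$. For small $\delta_2$, the hypothesis forces $d$ to be large and $N\le\sqrt d$.

*Step 1: fixing the cross terms.* Remove from $A_i$ all points satisfying one of
$$|x-b_i|>1.5\sqrt d,\qquad|x|<\sqrt d/2,\qquad|\langle x-b_i,b_j\rangle|>C|b_j|\sqrt{\log d}\ \text{ for some }j.$$
The first two conditions each have $\gamma_{b_i}$-measure at most $e^{-d/8}$. Regularity controls the third. Hence a set of $\nu_i$-measure at least $1/(2d)$ remains.

On this set, the vector $u(x)=(\langle x-b_i,b_j\rangle/\sqrt d)_{j\ne i}$ satisfies $|u(x)|^2\le C\Xi_i$. The number of points of $\mathbb Z^{N-1}$ with squared norm at most $t$ is at most $e^t(\sum_{k\in\mathbb Z}e^{-k^2})^{N-1}$. Thus $u$ visits at most $e^{C\Xi_i}$ cubes of the grid with side $\omega/2$.

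Let $S_i\subseteq A_i$ be the preimage of the heaviest cube. Then $\nu_i(S_i)\ge e^{-C\Xi_i}$. Moreover, there are numbers $h_{ij}$ with $\sum_{i\ne j}h_{ij}^2\le C\Xi$ such that
$$|\langle x,y\rangle|\le|\langle x-b_i,y-b_j\rangle|+h_{ij}\sqrt d\qquad(x\in S_i,\ y\in S_j).\tag{4}$$

*Step 2: the invariant.* Fix a $1/2$-net of $S^{d-1}$ with at most $5^d$ points. Let $\mathcal W$ be the set of multiples of these points by $1,\dots,\lceil4\sqrt d\rceil$.

Suppose that $x_1,\dots,x_{j-1}$ have been chosen. Let $E$ be their orthogonal complement and $n=\dim E$. Let $\phi_i^E$ be the density of the standard Gaussian on $E$ centered at the projection of $b_i$. For each $i\ge j$, we maintain a probability density $f_i$ on $E$ that vanishes outside $S_i$, and a number $\kappa_i\ge1$, such that
$$f_i\le e^{\delta_2d+\kappa_i}\phi_i^E\ \text{ pointwise},\qquad\int_Ee^{\langle w,x-b_i\rangle}f_i\le e^{\kappa_i+C_0|w|^2}\quad(w\in\mathcal W).\tag{5}$$
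Initially, $f_i$ is the density of $\nu_i(\cdot\mid S_i)$ and $\kappa_i=C\Xi_i$. We freeze $\kappa_i$ once $x_i$ is chosen, and we write $\mathcal K=\sum_{i=1}^N\kappa_i$. We also maintain $\mathcal K\le C_3\Xi$, where $C_3$ is fixed in Step 5. For small $\delta_2$, this gives $\delta_2d+\kappa_i\le\delta_0n/2$.

*Step 3: the inner products remain small.* The convex hull of the net contains the ball of radius $1/2$. By convexity, (5) gives
$$\int_Ee^{\langle w,x-b_i\rangle}f_i\le e^{\kappa_i+C(1+|w|^2)}$$
for $|w|\le2\sqrt d$. For larger $w$, the same bound follows from $|x-b_i|\le1.5\sqrt d$.

Let $\Sigma_i=\int(x-b_i)(x-b_i)^\top f_i$, and let $P$ be an orthogonal projection. Average the last bound over $w\sim\mathcal N(0,aP)$, with $a$ a small absolute constant, and apply Jensen's inequality. This yields $\operatorname{Tr}[P\Sigma_i]\le C(\kappa_i+\operatorname{Tr}P)$.

Taking $P$ to be a spectral projection of $\Sigma_i$, we find that the positive part of $\Sigma_i-CI$ has trace at most $C\kappa_i$. Hence $\operatorname{Tr}[\Sigma_i\Sigma_j]\le C(d+\kappa_i\kappa_j)$. By (4), independent vectors $x\sim f_i$ and $y\sim f_j$ satisfy
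$$\mathbb EY^2\le C\big(1+h_{ij}^2+\kappa_i\kappa_j/d\big).\tag{6}$$

*Step 4: choosing $x_j$.* Draw $y\sim f_j$. For $i>j$, let $r_i(y)$ be the least positive integer $r$ with $r^2\ge2\,\mathbb E_{x\sim f_i}\langle x,y\rangle^2/n$. By (6) and Markov's inequality, with probability at least $1/2$,
$$\sum_{i>j}r_i(y)^2\le C\sum_{i>j}(1+h_{ij}^2)+C\kappa_j\mathcal K/d.\tag{7}$$
For small $\delta_2$, the right side is at most $\delta_0^2n$. We now exclude two families of exceptional sets. Here $\mathcal R$ is taken inside $E$.

First, for $i>j$ and $r\le\delta_0\sqrt n$, consider the set
$$\{y\in S_j:\ r_i(y)=r,\ \mathcal Rf_i(y)<e^{-C_1r^2}\}.$$
Suppose that it has probability at least $e^{-\delta_0n/2}$, and condition $y$ on it. Then $\mathbb P(|Y|\le r)\ge1/2$ by Chebyshev's inequality. Step 1 and (5) supply the other hypotheses of Proposition 3, because projecting $b_i$ and $b_j$ onto $E$ does not change their inner products with vectors of $E$. Proposition 3 then contradicts (3). So this set has probability less than $e^{-\delta_0n/2}$.

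Second, for $i>j$ and $w\in\mathcal W$, let $f_{i,w}$ be the probability density proportional to $e^{\langle w,x-b_i\rangle}f_i$. It is bounded by $e^{15d}$. Conditioning $y$ on an event of probability at least $e^{-3d}$ gives a density bounded by $e^{3d}$. Lemma 3 with $D=e^{30}$ therefore shows that $\mathbb P(\mathcal Rf_{i,w}(y)>C)<e^{-3d}$ for an absolute constant $C$.

All exceptional sets together have probability less than $1/2$. We choose $x_j=y\in S_j\cap E$ outside them and satisfying (7).

*Step 5: updating the invariant.* For $i>j$, restrict $f_i$ to $E\cap y^\perp$ and normalize it. Since $|y|\ge\sqrt n/2$, the normalizing constant is at least $\frac12e^{-C_1r_i(y)^2}$. On the new subspace, the old Gaussian density is at most the new one. Each integral in (5) is multiplied by
$$\mathcal Rf_{i,w}(y)/\mathcal Rf_i(y)\le Ce^{C_1r_i(y)^2}.$$
So (5) persists after we increase $\kappa_i$ by $Cr_i(y)^2$.

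Sum (7) over the steps performed so far. The frozen values $\kappa_1,\dots,\kappa_j$ add up to at most $\mathcal K$, and $\mathcal K$ is nondecreasing. Hence the updated total satisfies
$$\mathcal K_{\mathrm{new}}\le C_4(\Xi+\mathcal K^2/d),$$
where $C_4$ does not depend on $C_3$. Take $C_3=2C_4$ and $\delta_2\le C_3^{-2}$. Then $\mathcal K^2/d\le\Xi$, so $\mathcal K_{\mathrm{new}}\le C_3\Xi$. The construction therefore continues until all $N$ vectors are chosen. ∎

**Proof of Proposition 5.** Take $c_0$ small enough for Proposition 2, with $c_0\le\min\{\delta_2/3,\,1/1600\}$. Set $L=c_0\varepsilon^2d$. The bound on $N$ gives $L\ge c_0c_1^{-2}N^2\varepsilon^{-1}\log^2d$.

Decompose each $\lambda_i$ by Lemma 1, and let $a_i$ be the mean of a random piece. Call a piece *exceptional* if its weight is below $e^{-L}$ or its level exceeds $2L$. By Lemma 1, the exceptional pieces have total weight at most $e^{-L/4}$. Every other piece is bounded by $e^{2L}\gamma$, so (1) gives $|a_i|^2\le4L$.

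Let $\bar a_i=0$ on the exceptional pieces and $\bar a_i=a_i$ otherwise. Jensen's inequality gives $\sum_i\mathbb E\bar a_i\bar a_i^\top\preceq(1-\varepsilon)dI$. By Lemma 2, we can couple the choices of pieces so that, almost surely,
$$\Big\|\sum_i\bar a_i\bar a_i^\top\Big\|_2\le\big(\sqrt{1-\varepsilon}+10\sqrt{c_0}\,\varepsilon\big)^2d\le(1-\varepsilon/2)d.\tag{8}$$

Fix a resulting tuple $(\nu_1,\dots,\nu_N)$ with no exceptional piece, and run Algorithm 1. By Proposition 2 and Markov's inequality, its rescaled output satisfies the hypotheses of Proposition 4 except with probability
$$\zeta\le Ne^{-L/4}+CN^2\log^2d/(\varepsilon^2d).$$

Let $\varphi_i\ge0$ be integrable functions with $\sum_i\varphi_i(x_i)\ge1$ on all pairwise orthogonal tuples. The set
$$A_i=\Big\{\varphi_i\le(1-1/d)^{-1}\int\varphi_i\,d\nu_i'\Big\}$$
has $\nu_i'$-measure at least $1/d$. Whenever Proposition 4 applies, it therefore gives $\sum_i\int\varphi_i\,d\nu_i'\ge1-1/d$. Taking expectations yields $\sum_i\int\varphi_i\,d\nu_i\ge1-1/d-\zeta$. By Kellerer's theorem, the $\nu_i$ have a coupling that is orthogonal with at least this probability.

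Mix these couplings over the countably many tuples of pieces, using the product coupling when some piece is exceptional. We obtain $x_i\sim\lambda_i$ that fail to be orthogonal with probability at most $Ne^{-L/4}+1/d+\zeta$. For small $c_1$, this is at most $\eta$. Using an independent coin, enlarge the failure event to an event $F$ of probability exactly $\eta$. Let $\pi_i$ be the law of $x_i$ given the complement of $F$, and let $\rho_i=\mathbb P(x_i\in\cdot\,,F)$.

It remains to bound the second moments of the $\rho_i$. All pieces are regular, so $x_i-a_i$ has second-moment matrix at most $C_0I$. Also $\mathbb E|a_i|^4\le\mathbb E|x_i|^4\le Cd^2$. For a unit vector $w$, the bound (8) and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E[\langle x_i,w\rangle^2;F]\le2\eta d+2\sum_i\mathbb E|a_i-\bar a_i|^2+2C_0N\le2\eta d+CNde^{-L/8}+2C_0N.$$
For small $c_1$, this is at most $3\eta d$. ∎

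### A.3 Proofs for Section 3

**Proof of Theorem 1.** Multiply $v_i\sim\mu_i$ by an independent radius with the $\chi_d$ distribution, and call the resulting law $\lambda_i$. Then $\lambda_i\le e^{c\varepsilon^2d}\gamma$ and $M(\lambda_i)=dM(\mu_i)$. It suffices to couple the $\lambda_i$ and then normalize the vectors.

Let $\eta=\varepsilon/16$, $k^\star=\lceil2c\varepsilon^2d\rceil$ and $\lambda_i^0=\lambda_i$. For $0\le k\le k^\star$, apply Proposition 5 with slack $\varepsilon/2$ to the measures $\lambda_i^k$, and set
$$\lambda_i^k=(1-\eta)\pi_i^k+\rho_i^k,\qquad\lambda_i^{k+1}\triangleq2\rho_i^k+(1-2\eta)\lambda_i.$$
Each $\lambda_i^{k+1}$ is a probability measure, and
$$\sum_iM(\lambda_i^{k+1})\preceq(6\eta+1-\varepsilon)dI\preceq(1-\varepsilon/2)dI.$$
By induction, $\lambda_i^k\le(2^{k+1}-1)\lambda_i$. For small $c$, Proposition 5 therefore applies in every round.

Multiply the decomposition of $\lambda_i^k$ by $2^{-k}$ and sum over $k$. All remainders except the last cancel, and we obtain
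$$Z\lambda_i=(1-\eta)\sum_{k=0}^{k^\star}2^{-k}\pi_i^k+2^{-k^\star}\rho_i^{k^\star},\qquad Z\triangleq1+(1-2\eta)\sum_{k=1}^{k^\star}2^{-k}\ge1.$$
The sum on the right is the $i$-th marginal of a single measure on orthogonal tuples. The last terms have the same mass for every $i$, and we couple them arbitrarily. After division by $Z$, orthogonality fails with probability at most $2^{-k^\star}\le e^{-c\varepsilon^2d}$. ∎

**Proof of Proposition 1.** Fix an integer $k\ge16$. Set $\varepsilon=1/(4\sqrt k)$, $N=k^2$ and $u^2=(1-2\varepsilon)/k$. Let $e_0,\dots,e_k$ be the first $k+1$ coordinate vectors. For each $1\le j\le k$, take one vector $u(e_0\pm e_j)$ with a uniform random sign, and $k-1$ deterministic copies of $ue_j$. Call these $N$ vectors $a_i$.

On $\mathbb R^{k+1}$ we have $\sum_i\mathbb Ea_ia_i^\top=(1-2\varepsilon)I$. However, every outcome satisfies
$$\Big\|\sum_ia_ia_i^\top\Big\|_2=(1-2\varepsilon)+u^2\sqrt k=(1-2\varepsilon)(1+4\varepsilon)>1.$$

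To sample from $\mu_i$, first draw $a_i$. Then draw a uniform unit vector whose first $k+1$ coordinates lie within a small fixed distance of $a_i$. The set of such vectors has measure at least $(1-2/k)^{d/2}e^{-o(d)}$. Hence $\mu_i\le e^{2d/k}\sigma=e^{32\varepsilon^2d}\sigma$ for large $d$.

The matrix $\sum_iM(\mu_i)$ is block diagonal, and its second block is at most $N/(d-k-1)$ times the identity. If the fixed distance is small enough, then $\sum_iM(\mu_i)\preceq(1-\varepsilon)I$, while $\|\sum_iv_iv_i^\top\|_2>1$ for all $v_i$ in the supports. Such vectors cannot be orthonormal. ∎

The same lifting applies to arbitrary finitely supported random vectors with $|a_i|^2\le c\varepsilon^2$ and $\sum_i\mathbb Ea_ia_i^\top\preceq(1-2\varepsilon)I$. Theorem 1 then produces an outcome with $\|\sum_ia_ia_i^\top\|_2\le1$. Thus Theorem 1 implies the Marcus–Spielman–Srivastava theorem up to constants, which explains why our proof needs it.

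**Proof of Corollary 1.** Every orthonormal frame satisfies $\sum_iv_i^\top\Lambda v_i\le\operatorname{Tr}\Lambda$, which gives the upper bound.

The probability densities bounded by $1/p$ form a weak\* compact convex set. By the minimax theorem, the infimum on the left therefore equals
$$\max\Big\{\sum_i\int q_i\,d\mu_i:\ \mu_i\le\sigma/p,\ \sum_iM(\mu_i)\preceq(1-\varepsilon)I\Big\}.$$
Apply Theorem 1 to a maximizer. The failure event contributes at most $Np$ to the expected total quality, which proves the lower bound. ∎

**Proof of Corollary 2.** Let $p=e^{-c\varepsilon^2d}$. If some $\sigma(A_i)<p$, take $t_i=1$ and all other thresholds zero. If the sets are also equal, then any thresholds work.

Otherwise, let $\mathcal P_i$ be the nonempty set of probability measures on $A_i$ that are bounded by $\sigma/p$. By Theorem 1, every choice of $\mu_i\in\mathcal P_i$ has $\|\sum_iM(\mu_i)\|_2>1-\varepsilon$. The minimax theorem gives $\Lambda\succeq0$ with $\operatorname{Tr}\Lambda=1$ such that the numbers
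$$t_i\triangleq\min_{\mu\in\mathcal P_i}\int v^\top\Lambda v\,d\mu$$
sum to at least $1-\varepsilon$. If $A_i\cap\{v^\top\Lambda v<t_i\}$ had measure at least $p$, its uniform law would contradict the definition of $t_i$. Finally, equal sets give equal thresholds, each at least $(1-\varepsilon)/N$. ∎
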